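# Which instrumented programs can be learned? A tree-width dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** Recursive programs become efficiently learnable once their calls and returns are observable. This paper determines how far that principle reaches. We consider deterministic finite-state programs with storage, such as several stacks, queues or global variables, instrumented so that a trace shows which earlier operation each read refers to. The admissible access patterns form a *discipline*. For every discipline definable in monadic second-order logic (MSO) we prove the following, assuming a pseudorandom generator of polynomial stretch in NC⁰: its programs are learnable in polynomial time from membership and equivalence queries if and only if its traces have bounded tree-width. This is also the known condition for decidable MSO model checking. The positive half needs no cryptographic assumption. It yields weighted tree automata that can be checked against any fixed MSO property in polynomial time. The negative half holds for every efficiently evaluable form of hypothesis. For programs with n states and tree-width k, the number of queries grows as n^{O(k)}. Under an assumption on random local generators, polynomial-time learners need an exponent of at least k^{Ω(1)}.

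**Keywords** Active automata learning · Instrumentation · Tree-width · Multi-stack systems · Pseudorandom generators

## 1 Introduction

Model checking and model-based testing require a model, and legacy or third-party software rarely comes with one. Active automata learning [3] infers a model from tests. It runs in polynomial time for finite-state systems, but is cryptographically hard for context-free grammars [4]. Frohme and Steffen [14] showed a way around this obstacle. If an instrumentation exposes calls and returns, then Systems of Procedural Automata (SPAs), which describe all context-free languages, can be learned at essentially the cost of their individual procedures. They conclude by suggesting that instrumentation may make richer systems learnable as well.

This paper asks which ones. Seeing a return tells the learner which earlier call is being resumed. The same information can be exposed for any storage: which enqueue a dequeue serves, or which access last touched a variable. A trace then becomes a word with backward *links*, as in Listing 1. Together with the order of events, the links form a graph.

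```
position   1      2    3      4    5     6
event      push1  a    push2  b    pop1  pop2
link                               1     3
```
**Listing 1** A trace of two recursive threads. The links cross, which cannot happen in an SPA.

We show that the tree-width of these graphs decides whether instrumentation suffices. The result has three aspects:

- the criterion is exact: for an MSO-definable discipline, and assuming a polynomial-stretch generator in NC⁰, polynomial-time learning is possible precisely when the tree-width is bounded (Theorem 1). Instrumented programs are thus learnable exactly when their MSO properties are decidable.
- one algorithm suffices: it is told neither the discipline nor its tree-width, and it covers every MSO-definable discipline of bounded tree-width (Theorem 3). Examples are SPAs and recursive threads with shared finite memory and a fixed number of context switches.
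- the width governs the cost: the query exponent is O(k) for tree-width k. Under the same assumption it is Ω(log k), and Θ(j) for recursive programs with j global variables. Assuming random local generators, it is at least k^{Ω(1)} (Theorem 4, Corollary 1).

The main difficulty is the lower bound. An arbitrary discipline may reach large tree-width only in very long traces, so a hard instance cannot afford a storage pattern that grows with its security parameter. We instead fix *one* pattern and let only the number of states grow. A grid minor in the pattern forces every accepted input to repeat a few values consistently. This lets a small machine reread those values and evaluate a pseudorandom function on a domain much larger than the machine itself.

### Outline

Section 2 discusses related work and states the assumptions. Section 3 introduces the model and the main theorem. Sections 4 to 6 develop the learning algorithm, and Sect. 7 proves the lower bounds. Section 8 compares concrete disciplines and Sect. 9 concludes. Longer proofs appear in the Appendix.

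## 2 Related work and preliminaries

Learners for a single visible stack were given by Kumar et al. [21], Isberner [19], and Frohme and Steffen [14]; see [11] for a recent extension of the SPA model. Bollig et al. [7] learn communicating automata with bounded channels. Each of these works treats a particular kind of storage.

Viewing runs as MSO-definable graphs is due to Madhusudan and Parlato [23], who used it to explain many decidability results by bounded tree-width. See also [1, 12]. Our algorithm combines this view with two known tools. One is the rank bound for homomorphism counts [13]. The other is the learning of weighted tree automata [18, 24], whose refinement argument we adapt. Labai and Makowsky [22] used related rank arguments to learn partition functions. Work on learning MSO formulas over a given background structure [28] concerns a different problem.

For the lower bounds, the idea of making membership queries useless through validity checks comes from Angluin and Kharitonov [4]. Daniely and Vardi [10] used local generators to prove hardness of learning from examples. Encoding consistency constraints in a grid minor is familiar from Grohe's dichotomy for homomorphism problems [17]. Our pseudorandom functions follow the tree construction of [16] and the synthesizer idea of [25]. We are not aware of an earlier characterization of the learnable storage disciplines, or of a learning lower bound that applies to all disciplines of large tree-width.

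We write [N] = {1,…,N} and tw(G) for the tree-width of G. We use two published theorems.

**Fact 1 (Excluded grid [8])** There is δ > 0 such that every graph of sufficiently large tree-width k has a ⌊k^δ⌋ × ⌊k^δ⌋ grid minor.

**Fact 2 (Seese [27])** A class of graphs whose MSO theory, with quantification over edge sets, is decidable has bounded tree-width.

Some assumption is needed for a lower bound, because hypotheses are unrestricted. The dichotomy uses the following common one [5, 20].

**Assumption 1 (Local generator)** There are constants d and ε > 0 and maps Γ_N: {0,1}^N → {0,1}^{⌈N^{1+ε}⌉} with two properties. Each output bit depends on at most d input bits. Every polynomial-size circuit family distinguishes Γ_N(z), for uniform z, from a uniform string with advantage N^{−ω(1)}.

The stronger quantitative bound uses Goldreich's generator [15] on random hypergraphs. For a predicate P: {0,1}^d → {0,1}, a seed z ∈ {0,1}^{d×N} and a tuple E ∈ [N]^d, let

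P(z[E]) = P(z[1,E₁],…,z[d,E_d]).

**Assumption 2 (Random local generator)** There is a constant C such that for every integer s ≥ 2 there are d ≤ s^C and P with the following property. Let 𝓗 be a list of N^s independent uniform tuples from [N]^d. Fix any constant c and any family of randomized polynomial-size circuits, which receive 𝓗. Then, for all but an o(1) fraction of the lists, the circuits distinguish (P(z[E]))_{E∈𝓗}, for uniform z, from a uniform string with advantage at most N^{−c}.

Known attacks are consistent with d = O(s) [6].

## 3 Machines with instrumented storage

Fix a finite alphabet Σ = Σ_op ⊎ Σ_int of storage operations and internal letters, with 0, 1 ∈ Σ_int.

**Definition 1 (Linked word)** A *linked word* w consists of a word a₁…a_m over Σ and a partial map ℓ from operation positions to operation positions with ℓ(i) < i. Its graph G(w) has the vertices 1,…,m and the edges {i−1,i} and {ℓ(i),i}. Its *shape* is the linked word obtained by erasing the internal letters.

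**Definition 2 (Machine)** A *machine* M = (Q,q₀,δ,F) has a set Q of n states, accepting states F ⊆ Q, and a transition function δ: Q × Σ × (Q ∪ {⊥}) → Q. Its run on w is given by

q_i = δ(q_{i−1}, a_i, q_{ℓ(i)}),

where q_{ℓ(i)} = ⊥ if ℓ(i) is undefined. It accepts w if q_m ∈ F.

As in nested word automata [2], an operation stores the current state, and a link retrieves it. The learner sees links, but neither states nor stored values.

**Definition 3 (Discipline)** A *discipline* D is a set of linked words over Σ_op. Its *traces* are the linked words whose shape lies in D, and L_D(M) is the set of traces accepted by M. We put tw(D) = sup_{u∈D} tw(G(u)). We call D *MSO-definable* if it is defined by an MSO sentence over the letters, the successor relation and the link relation.

Inserting internal letters only subdivides edges, adds paths parallel to edges, and attaches pendant paths. Traces therefore have tree-width at most max(2, tw(D)). If D is MSO-definable, so is its set of traces.

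SPAs are the case of one stack. A call is a push followed by the name of the procedure, spelled in internal letters. A return is a pop linked to that push, from which the machine recovers the caller's state. This translation has polynomial size.

**Definition 4 (Learner and exponent)** A learner for D may ask whether a linked word belongs to the target L_D(M). It may also propose a hypothesis, and then receives either a confirmation or a linked word on which hypothesis and target differ. Hypotheses may use any representation with a polynomial-time membership test.

A *polynomial-time learner* may be randomized and may be told n. For every M and every teacher, it must obtain a confirmation with probability at least 2/3. At every moment, its running time must be polynomial in n and m, where m ≥ 2 bounds the lengths of the counterexamples received so far.

The *exponent* ex(D) is the infimum of all e for which some polynomial-time learner has asked, at every moment, O(n^e m^c) queries for a constant c. It is ∞ if D has no polynomial-time learner.

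**Theorem 1 (Dichotomy)** *Let D be MSO-definable. Under Assumption 1, the following are equivalent:*

1. *tw(D) is finite.*
2. *D has a polynomial-time learner.*
3. *It is decidable, given M and an MSO sentence φ, whether every word of L_D(M) satisfies φ.*

*The assumption is used only to show that 2 implies 1.*

The equivalence of 1 and 3 is essentially known [1, 23, 27]. The proof of Theorem 1 is completed in Sect. 7.

## 4 Essentials of inference

An SPA learner cuts a trace at matching calls and returns. We cut it at sets of at most k+1 positions, for a parameter k ≥ 1.

**Definition 5 (Terms)** A *fragment* is a directed multigraph with edges of the kinds *succ* and *link*. Each vertex is either a *port*, with a unique name from {0,…,k}, or *closed*, with a label. *Terms* are built from three kinds of operations:

- constants, each denoting a single edge between two differently named ports;
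- the binary *join*, which takes the disjoint union and identifies equally named ports;
- unary operations that close a given port and assign it a given label. The value is undefined if that port is absent.

We identify a linked word of length m with a fragment without ports on the vertices 0,…,m+1. Its edges are succ(i−1,i) and link(ℓ(i),i). The vertices 0 and m+1 are labelled with end markers. Every other vertex is labelled with its letter and a flag stating whether it has a link.

Every linked word of tree-width at most k is the value of a term. To see this, colour the vertices with k+1 names, injectively on each bag of a tree decomposition. Join the edges bottom-up, and close each vertex at its topmost bag. Every term for the word has at most 2m+1 constants, and hence at most 5m+3 nodes.

**Fact 3 (Courcelle, see [9])** For every k and every MSO-definable set of linked words, the terms whose value lies in the set are recognized by a computable deterministic finite tree automaton.

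### 4.1 Rank theorem

For a target L_D(M), let f(t) = 1 if the value of t belongs to the target, and f(t) = 0 otherwise. Computing f(t) takes at most one membership query. A *context* c is a term with one hole □, and c[t] is the result of filling the hole with t. All linear algebra is over the field 𝔽₂.

**Theorem 2 (Rank theorem)** *If D is MSO-definable, the matrix (f(c[t]))_{t,c} has rank O((n+1)^{3k+3}). The constant depends only on D, Σ and k.*

*Proof* An *annotation* assigns to each vertex v a triple (p_v, p′_v, q_v) ∈ Q × (Q ∪ {⊥}) × Q. It is *valid* if the following conditions hold:

- At a closed vertex with letter a, we have q_v = δ(p_v,a,p′_v), and p′_v = ⊥ exactly if the flag indicates no link.
- The left marker has the triple (q₀,⊥,q₀). The right marker has a triple (q,⊥,q) with q ∈ F.
- An edge succ(u,v) satisfies p_v = q_u. An edge link(u,v) satisfies p′_v = q_u.

A linked word has one valid annotation if M accepts it, and none otherwise.

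Let χ(t) indicate that the value of t is a trace of D. The *type* of a term t with a defined value consists of its set S of port names and the state it reaches in the automaton for χ from Fact 3. The value χ(c[t]) depends only on c and the type of t.

If χ(c[t]) = 1, the value of c[t] is the union of the value of t and a graph that depends only on c and S. The two parts share only the ports of t, and c supplies the labels of those vertices. Splitting annotations at the ports gives

f(c[t]) = χ(c[t]) · Σ_α A_t(α) B_{c,S}(α).

Here α ranges over the annotations of S, and A_t(α) and B_{c,S}(α) count the valid extensions to the two parts.

Every row therefore lies in the span of a family of vectors indexed by a type and an annotation α. Terms with undefined values contribute zero rows. There are constantly many types and at most (n+1)^{3(k+1)} annotations α. □

### 4.2 Hypotheses

**Definition 6 (Hypothesis)** A *weighted tree automaton* h of dimension ρ assigns a multilinear map on 𝔽₂^ρ to each operation, and in particular a vector to each constant. This gives each term t a vector μ(t). The output h(t) is a linear function of μ(t). The *language* L(h) consists of the linked words that are the value of some term t with h(t) = 1.

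A word has many terms, and h need not agree on them. Quantifying over all of them makes L(h) independent of any choice of decomposition. The next two lemmas show that this language remains easy to handle.

**Lemma 1 (Term search)** *Fix k. Given w and h, one can find in polynomial time a term for w, if one exists. One can also find a term t for w with h(t) = 1, if one exists.*

*Proof* Since the graph of w has a Hamiltonian path, only polynomially many fragments can occur inside terms for w. Dynamic programming computes the span of the vectors μ(t) for each. The full proof is in the Appendix. □

**Lemma 2 (Model checking)** *For fixed k and a fixed MSO sentence φ, one can decide in polynomial time whether all words of L(h) satisfy φ.*

*Proof* Take the automaton of Fact 3 for the linked words that violate φ. For each of its states, compute the span of μ(t) over all terms reaching that state. This is done by applying the operations to basis vectors until no span grows, and each span grows at most ρ times. The property holds exactly if the output of h vanishes on the spans of the accepting states. □

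## 5 Counterexample analysis

The learner keeps terms b₁,…,b_ρ and contexts c₁ = □, c₂,…,c_ρ such that the matrix H = (f(c_j[b_i]))_{i,j} is invertible. For any term t, it can use ρ queries to compute the unique vector v(t) with

f(c_j[t]) = Σ_i v_i(t) f(c_j[b_i]) for all j.

The hypothesis is defined as follows. A constant σ gets μ(σ) = v(σ). A unary operation σ maps the i-th unit vector to v(σ(b_i)). The join maps the i-th and i′-th unit vectors to v(join(b_i,b_{i′})). The output is h(t) = Σ_i μ_i(t) f(b_i).

Call (t,c) a *violation* if f(c[t]) ≠ Σ_i v_i(t) f(c[b_i]). Adding t as a row and c as a column then keeps H invertible. Indeed, subtracting v_i(t) times row i from the new row, for every i, leaves a row that is nonzero only in the new column.

**Lemma 3 (Refinement)** *Let ρ ≥ 1, and let t be a term of size O(m) with h(t) ≠ f(t). Then a violation can be found with O(ρ² + ρ log m) membership queries. Its term is a subterm of t. Its context extends some c_j by one operation and at most one argument, which is a subterm of t or one of the b_i.*

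*Proof* Call a node of t *bad* if μ and v differ on its subterm, and *good* otherwise. Constants are good. The root is bad, because c₁ = □ gives f(t) = Σ_i v_i(t) f(b_i).

We first find a bad node whose children are good, using a tree version of the binary search of [26]. Maintain a connected set R of nodes whose top node is bad, such that all children of nodes in R that lie outside R are good. While |R| > 1, test a non-top node whose descendants in R, including itself, form a constant fraction of R and leave a constant fraction. Such a node exists in every binary tree. Keep those descendants if the node is bad, and discard them otherwise. This takes O(log m) tests of ρ queries each.

Suppose the resulting subterm is join(t′,t″). Since it is bad and its children are good, the invertibility of H yields an index j with

f(c_j[join(t′,t″)]) ≠ Σ_{i,i′} v_i(t′) v_{i′}(t″) f(c_j[join(b_i,b_{i′})]).

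Consider the pair (t′, c_j[join(□,t″)]) and the ρ pairs (t″, c_j[join(b_i,□)]). If none were a violation, expanding first t′ and then t″ would turn this inequality into an equality. Testing all these pairs takes O(ρ²) queries.

If the subterm is σ(t′) for a unary σ, the same argument shows that (t′, c_j[σ(□)]) is a violation. □

## 6 The algorithm, its correctness and complexity

Algorithm 1 starts with k = 1 and raises k only when a counterexample requires it. For ρ = 0 the hypothesis is identically zero.

**Algorithm 1** Learning an instrumented machine
```
 1: k ← 1, ρ ← 0
 2: loop
 3:    construct h and ask an equivalence query for L(h)
 4:    if it is confirmed then return h
 5:    w ← the counterexample
 6:    if w has no term then
 7:       k ← k + 1, ρ ← 0
 8:    else
 9:       t ← a term for w, with h(t) = 1 if w ∈ L(h)       ▷ Lemma 1
10:       if ρ = 0 then b₁ ← t, c₁ ← □
11:       else add a violation obtained from t              ▷ Lemma 3
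12:       ρ ← ρ + 1
```

**Theorem 3 (Correctness and complexity)** *Let D be MSO-definable, and suppose that all positive counterexamples have tree-width at most k ≥ 1. Put r = (n+1)^{3k+3}. Algorithm 1 returns a hypothesis for L_D(M) after O(r) equivalence queries and O(r³ + r² log m) membership queries. The constants depend on D, Σ and k. For fixed k, the running time is polynomial in n and m. In particular, ex(D) ≤ 9·max(2, tw(D)) + 9.*

*Proof* We establish three properties.

- Bounded width: every word of L(h) has a term, so only positive counterexamples reach line 7. The parameter therefore never exceeds k.
- Progress: if w is negative, line 9 gives h(t) = 1 and f(t) = 0. If w is positive, every term for w has h(t) = 0 and f(t) = 1. Hence line 10 or line 11 enlarges H and keeps it invertible.
- Termination: H is a submatrix of the matrix in Theorem 2. There are thus O(r) rounds for each value of the parameter.

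The entries needed for all hypotheses cost O(r³) queries when answers are cached. Lemma 3 accounts for the remaining queries. Every b_i has size O(m), and every c_j has size O(rm). All queries and computations therefore have polynomial size. □

The theorem also applies when tw(D) is infinite, provided the counterexamples that actually occur have small tree-width.

## 7 Lower bounds

The results of this section hold for arbitrary disciplines. Throughout, N = 2^ν, and elements of [N] are written with ν bits. Constants in O(·) may depend on everything except N.

### 7.1 Rereading through a grid

**Definition 7 (Reading program)** A *reading program* on g variables x₁,…,x_g ∈ [N] has a schedule i₁,…,i_λ ∈ [g], a set Z of states, an initial state, a set of accepting states, and maps τ₁,…,τ_λ: Z × [N] → Z. In step j it applies τ_j to its state and x_{i_j}. Its *width* is |Z|.

This is an oblivious branching program. Its strength is that it may read a variable many times.

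**Lemma 4 (Simulation)** *Let G(u) have a grid minor with g rows and λ columns, and fix a schedule of length λ. There is an injective encoding x ↦ w(x) of [N]^g by linked words of shape u and length O(log N) with the following property. For every reading program Π with this schedule and width W, some machine with O(WN⁴) states accepts exactly the words w(x) for which Π accepts x.*

*Proof* Row i of the grid carries x_i, and column j delivers the variable needed in step j. Each position carries at most two variables, and the machine compares copies along edges. The full proof is in the Appendix. □

### 7.2 From hard programs to hard disciplines

**Definition 8 (Hard family)** An *(s,g,λ)-hard family* consists of a fixed schedule of length λ and, for infinitely many N, a random triple (Π,p,y) such that:

- Π is a reading program on g variables with that schedule and width O(N²);
- p = (p_x) lists distinct points of [N]^g, and y = (y_x) lists bits, both indexed by x ∈ [N]^s;
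- Π accepts exactly the points p_x with y_x = 1;
- polynomial-size circuits distinguish (p,y) with advantage o(1) from a pair (p′,y′), where p′ is some random list of distinct points and y′ is uniform and independent of p′.

**Lemma 5 (Reduction)** *If an (s,g,λ)-hard family exists and some u ∈ D has a g × λ grid minor, then ex(D) ≥ s/6.*

*Proof* By Lemma 4, Π yields a machine M with

L_D(M) = {w(p_x) : y_x = 1}.

We pad M so that its number of states n = O(N⁶) depends only on N.

Suppose a polynomial-time learner asks O(n^e m^c) queries, where e < s/6. As long as counterexamples have length O(log N), it runs in time polynomial in N and asks at most T = O(N^{s−η}) queries, for some η > 0.

A distinguisher that receives (p,y) simulates the learner as follows.

- It answers a membership query positively exactly if the word is w(p_x) for some x with y_x = 1.
- It evaluates each hypothesis on all N^s words w(p_x). If the results agree with y, it stops and accepts. Otherwise it returns the first misclassified word.
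- It rejects if the learner halts before that, or exceeds its bound on time or queries.

The distinguisher has polynomial size, and its coins can be fixed by averaging.

Suppose (p,y) comes from the family. Until the simulation stops, its answers are those of a legitimate teacher for M. A correct hypothesis agrees with y, so the distinguisher accepts with probability at least 2/3.

Now consider (p′,y′), and fix p′ and the learner's coins. Each answer is a bit or one of N^s words, so there are at most (N^s+3)^T answer sequences. A sequence determines the next hypothesis, and this hypothesis agrees with only one string y′. The acceptance probability is therefore at most

(N^s+3)^T · 2^{−N^s} = o(1).

This contradicts Definition 8. □

**Lemma 6 (Tree construction)** *Under Assumption 1 there is a constant d ≥ 2 such that an (s, s, s·d^{s−1})-hard family exists for every s ≥ 2.*

*Proof* We use the construction of [16] with constant depth and N children per node. By locality, an output bit depends on constantly many seed bits. The address of each can be traced in one pass over the variables. The full proof is in the Appendix. □

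**Lemma 7 (Chain construction)** *Under Assumption 2, an (s,g,λ)-hard family with g, λ ≤ s^{O(1)} exists for every s ≥ 2.*

*Proof* The generator produces its own hypergraph, level by level. The intermediate hyperedges become part of the input, and the program verifies them in small pieces. The full proof is in the Appendix. □

**Theorem 4 (Lower bounds)** *Let D be any discipline.*

1. *Under Assumption 1, if tw(D) ≥ k and k is sufficiently large, then ex(D) = Ω(log k).*
2. *Under Assumption 2, if tw(D) ≥ k and k is sufficiently large, then ex(D) ≥ k^{Ω(1)}.*
3. *Under Assumption 1, if s ≥ 2 and the shapes of D have s × λ grid minors for all λ, then ex(D) ≥ s/6.*

*The implied constants do not depend on D.*

*Proof* For the first two claims, Fact 1 gives a shape with a square grid minor of side ⌊k^δ⌋. Since s·d^{s−1} ≤ (2d)^s, this grid accommodates the family of Lemma 6 for some s = Ω(log k). It accommodates the family of Lemma 7 for some s = k^{Ω(1)}. Lemma 5 gives both bounds. The third claim follows directly from Lemmas 5 and 6. □

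*Proof of Theorem 1* Theorem 3 shows that 1 implies 2. If tw(D) is infinite, Theorem 4 gives ex(D) = ∞, so 2 implies 1.

Acceptance by M is expressible in MSO. Given 1, all traces have terms for a fixed k, so Fact 3 reduces 3 to emptiness of a tree automaton.

Conversely, apply 3 to the machine that accepts all words without internal letters. An edge of G(u) is determined by its later endpoint and its kind, so quantification over edge sets can be expressed by quantification over positions. The MSO theory of the graphs G(u), u ∈ D, is then decidable, and Fact 2 gives 1. □

The machines of Lemma 4 use only position numbers and input bits from a linked state. The lower bounds therefore do not depend on hiding stored data: the secret part of the computation travels in the control state alone.

## 8 A comparison of storage disciplines

All disciplines in Table 1 are MSO-definable, by routine formulas as in [23]. A *context switch* is a pair of consecutive operations on different stacks. An access to a *global variable* links to the previous access to that variable. A *peek* links to any push that has not yet been popped.

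**Table 1** Learnability of instrumented storage. Negative entries use Assumption 1.

| Discipline | Tree-width | Polynomial-time learner |
|---|---|---|
| One stack (includes SPAs) | ≤ 2 | yes |
| Several stacks, at most j context switches | ≤ j+2 | yes, for fixed j |
| Several stacks, at most j phases | bounded [23] | yes, for fixed j |
| One stack and j global variables | ≤ 3j+2 | yes, for fixed j |
| Two stacks | unbounded | no |
| One FIFO queue | unbounded | no |
| One stack with peeks | unbounded | no |

**Corollary 1** *The entries of Table 1 hold. Under Assumption 1, the exponent for one stack and j global variables is Θ(j). For at least two stacks and j context switches, it is O(j). In that case it is also Ω(log j) under Assumption 1, and at least j^{Ω(1)} under Assumption 2.*

*Proof* The links of one stack do not cross, so the graph is outerplanar and has tree-width at most 2. With j context switches, delete the later position of each switch. Every remaining component uses only one stack, which gives the bound j+2.

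For global variables, start from a decomposition of width 2 for the successor and stack edges. To every bag containing a position i, add the last access before i to each variable. A given access is added for a consecutive range of positions directly following it, so its bags remain connected. All links are covered, and bags have size at most 3(j+1). Accessing the variables in round-robin order produces j × λ grids for every λ. Theorems 3 and 4 now give Θ(j).

For two stacks, take push₁^t followed by t blocks that alternate between (pop₁ push₂)^t and (pop₂ push₁)^t. For a queue, take enq^t (deq enq)^{t²}. In both cases, contracting each removal with the following insertion exposes a t × t grid. The first shape has O(t²) context switches, so j switches allow tree-width Ω(√j).

Finally, take t pushes followed by t rounds of peeks at all of them. Contracting each round gives a K_{t,t} minor. The remaining claims follow from Theorems 3 and 4. □

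## 9 Conclusion and future work

For MSO-definable disciplines, and assuming local generators of polynomial stretch, instrumentation makes programs efficiently learnable exactly when their traces have bounded tree-width. SPAs lie at width two. Recursive threads with a fixed number of context switches remain learnable, while a single unbounded queue does not.

Several questions remain open. For general disciplines there is a gap between the exponents k^{Ω(1)} and O(k). Our hypotheses are weighted tree automata and lack the readability of SPAs. The constants obtained from Fact 3 can also be very large, and we make no claim about practical performance. Decompositions tailored to individual disciplines may improve both readability and constants.

## Appendix: Proofs

### Proof of Lemma 1

A *piece* of w consists of a nonempty set A of edges and an injective naming of at most k+1 of their endpoints as ports. We require that every vertex incident both with an edge in A and with an edge outside A is a port. The other endpoints are closed and keep their labels from w. Every subterm of a term for w evaluates to a piece.

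Deleting the ports cuts the successor path into at most k+2 intervals. The edges incident with one interval are either all in A or all outside A. At most 2(k+1) further edges join two ports, since every vertex has at most two incoming edges. Hence there are O((m+3)^{k+1}) pieces, and they can be enumerated in polynomial time.

The terms for a piece π arise in three ways:

- as a constant, if π is one edge with two ports;
- by closing a port of another piece with its label from w;
- by joining two pieces whose edge sets partition that of π and whose port namings have the naming of π as their union.

Process the pieces in increasing order of the number of edges plus the number of closed vertices. For each piece, keep at most ρ+1 terms whose vectors span the vectors μ(t) of all its terms. Keep at least one term whenever one exists. By multilinearity, it suffices to apply the three rules to kept terms and then select a spanning subset by Gaussian elimination.

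The piece with all edges and no ports is w. Since h(t) is linear in μ(t), some term for w has h(t) = 1 exactly if a kept term does. All terms involved have size O(m). □

### Proof of Lemma 4

Let R_i and C_j be the unions of the branch sets in row i and column j of the minor. These sets are connected, the rows are pairwise disjoint, the columns are pairwise disjoint, and each row meets each column. We use only these properties. We may therefore renumber the columns so that their earliest positions satisfy h₁ < … < h_λ. Put

B_i = R_i ∪ ⋃ {C_j : i_j = i}.

Each B_i is connected, and each position of u belongs to at most two of these sets. Obtain w(x) from u by inserting a block of internal bits before each position p. The block lists the values x_i with p ∈ B_i, in increasing order of i.

Apart from a rejecting sink, a state of the machine consists of:

- the number of operations read;
- the block preceding the most recent operation;
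- the part of the next block read so far;
- a state of Π.

This gives at most (|u|+1) · N² · 2N² · W + 1 states.

The machine requires each block to consist of the prescribed number of bits. At the p-th operation, it checks that the letter and the presence of a link agree with u. If there is a link, it checks that the operation number in the linked state is the one prescribed by u. The blocks of the preceding operation and of the linked operation are both available at this point. For each of these two neighbours, and each i such that B_i contains both p and that neighbour, the machine checks that the two copies of x_i agree.

If p = h_j, the machine also applies τ_j to its copy of x_{i_j}. This copy is present because h_j ∈ C_j ⊆ B_{i_j}. A failed check leads to the sink. The machine accepts if the input ends with the last operation of u and Π is in an accepting state.

The checks force the shape to be u. Since each B_i is connected, they also force all copies of x_i to agree. Thus the checks succeed precisely on the words w(x), and on these words the machine executes the steps of Π in order. □

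### Proof of Lemma 6

Compose the generator of Assumption 1 with itself a constant number of times and truncate the output. This gives a generator Γ from N to N² bits with some constant locality d ≥ 2. We view its output as N blocks of N bits.

Let K_ε be a uniform seed. Let K_{x₁…x_j} be block x_j of Γ(K_{x₁…x_{j−1}}). For x ∈ [N]^s, put p_x = x, and let y_x be bit x_s of K_{x₁…x_{s−1}}.

The string y is computed by polynomially many applications of Γ. Replace their outputs by uniform strings one at a time, level by level. At each step the seed in question is uniform and is used nowhere else, so the step changes the acceptance probability of a polynomial-size circuit negligibly. At the end, y is uniform.

The bit y_x is a function of d bits of K_{x₁…x_{s−2}}. Each of these is a function of d bits of the preceding key, and so on. This gives a d-ary evaluation tree of depth s−1 whose leaves are bits of K_ε.

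The program makes one pass for each of the d^{s−1} branches of this tree, reading x_s, x_{s−1},…,x₁. It maintains an address a ∈ [N], initially x_s. On reading x_j with j < s, it records the truth table that computes bit a of block x_j of Γ. It then replaces a by the input address selected by the current branch. At the end of the pass, it records bit a of K_ε, which is built into its transitions.

The number of recorded bits depends only on s and d, and together they determine y_x. The program accepts if y_x = 1. It has width O(N) and makes s·d^{s−1} reads. □

### Proof of Lemma 7

Take d and P from Assumption 2, and let ν be a multiple of d. Choose independent uniform seeds z* and z_{j,a,i}, for j ∈ [s], a ∈ [N] and i ∈ [dν]. Let E_ε ∈ [N]^d be uniform. For x ∈ [N]^{j−1} and a ∈ [N], define the tuple E_{xa} ∈ [N]^d, viewed as a string of dν bits, by

bit i of E_{xa} = P(z_{j,a,i}[E_x]).

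For x ∈ [N]^s put

p_x = (x, E_ε, E_{x₁}, E_{x₁x₂},…, E_x) and y_x = P(z*[E_x]).

The points p_x are distinct and have g = s + (s+1)d coordinates.

*The program.* The seeds and E_ε are built into the transitions. The program first checks the claimed value of E_ε with d reads. For each level j, it divides the claimed tuple of that level into d² chunks of ν/d bits, each lying within one variable. It checks a chunk as follows:

1. It reads and remembers x_j.
2. It reads the d coordinates of the claimed tuple of level j−1. For each, it records the ν/d seed bits needed for this chunk, which makes ν bits in total.
3. It reads the variable containing the chunk and compares the chunk with the values of P on the recorded bits.

Finally, d more reads evaluate P on z* and the last tuple. The program accepts if all checks succeed and this value is 1.

By induction on j, the checks succeed exactly on the points p_x. The width is O(N²), and λ = 2d + s·d²(d+2) ≤ s^{O(1)}.

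*Indistinguishability.* For 0 ≤ j ≤ s, let hybrid j draw all E_x with |x| ≤ j independently and uniformly, and compute the later tuples and y as above. Hybrid 0 is the real distribution. Hybrid s+1 also draws y uniformly, and so has the form (p′,y′) required by Definition 8.

Hybrids j−1 and j differ in replacing the outputs of J ≤ Ndν independent seeds by uniform strings. All these seeds are evaluated on the same list of tuples, namely those of level j−1. This list is uniform and can be taken as an initial part of the list 𝓗 in Assumption 2.

Given a circuit for these two hybrids, construct a randomized circuit for a single seed. It picks one of the J seeds uniformly and uses its challenge as that seed's output. It uses uniform strings for the earlier seeds and generates the outputs of the later ones itself. It also samples all other levels itself.

For each fixed 𝓗, the advantage of this circuit is 1/J times that of the given circuit. By Assumption 2 with c = 2, the given circuit therefore has advantage at most J·N^{−2} = o(1) on all but an o(1) fraction of the lists. Its overall advantage is o(1). Summing over the s+1 steps proves the claim. □
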